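# MINIMAX RATES FOR NONPARAMETRIC INSTRUMENTAL VARIABLES REGRESSION WITH REPEATED BINARY ENCOURAGEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a nonparametric dose–response curve can be learned when each of $N$ participants receives a randomized binary encouragement on each of $T$ days. Participants may have arbitrary personal effects on the outcome, and their first stages are unknown. Under Hölder smoothness $\zeta$ in dimension $d$ and a link condition of order $a$, the minimax $L^2$ error for all $N\ge1$ and $T\ge2$ is, up to constants,
$$N^{-\zeta/d}+(NT)^{-\zeta/(2\zeta+2a+d)}+(NT^2)^{-\zeta/(2\zeta+4a+d+\rho)}.$$
Here $\rho=0$ for instrumental-variable (IV) mean and expectile regression. For quantile regression, $\rho=\min\{\zeta,a/r\}$, where $r$ measures smoothness in the outcome direction. Short panels therefore double the degree of ill-posedness, and they make quantiles harder than means and expectiles by a power of the sample size. The rate is attained by a min–max estimator whose critic is built from each participant's other days. Kernel smoothing enters only this critic, so the moment being tested remains exact.

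## 1 INTRODUCTION

A continuous treatment that cannot be assigned can often be encouraged. In a within-person encouragement design, $N$ participants are followed for $T$ days, and randomization decides on which days a prompt is sent (Schmiedek & Neubauer, 2020). Write $Y$ for the outcome, $X$ for the endogenous dose, $Z\in\{0,1\}$ for the prompt, and $\Theta$ for the participant's unobserved type. For the mean, expectile, or quantile score $\vartheta^s$, we study a curve $f_0$ satisfying
$$\mathbb E[\vartheta^s\{Y-f_0(X)\}\mid\Theta,Z=1]=\mathbb E[\vartheta^s\{Y-f_0(X)\}\mid\Theta,Z=0].\tag{1}$$
The common value may vary freely across participants. Pooled over participants, (1) is a single equation and cannot determine a curve. Each participant supplies a different equation, however, whose coefficients must be learned from only $T$ observations.

Anonymous (2027) develops a neural min–max estimator for these three scores and applies it to such a study, with 63 participants and 21 days. Its theory assumes independent observations, gives upper bounds of the same order for all three scores, and leaves clustered sampling open. Its application adds lagged variables as instruments, whose validity does not follow from randomization. This raises three questions. How much does the encouragement itself reveal? How should participants be traded against days? Are the three scores equally difficult?

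The closest results concern linear conditional moments with many weak instruments. For that model, Bibaut et al. (2024) and van der Laan et al. (2025) obtain upper bounds by splitting each instrument cell. To our knowledge, the minimax rate for the curve has not been determined even for the mean. Our contributions are as follows.

- We find the minimax rate jointly in $N$ and $T$ for all three scores, with no logarithmic gap. It has three regimes, and it determines the panel lengths at which a budget of $NT$ observations is used optimally.
- We prove that the scores separate. For fixed $T\ge2$, the mean and expectile rate is $N^{-\zeta/(2\zeta+4a+d)}$. With bounded outcome densities, the quantile rate is $N^{-\zeta/(3\zeta+4a+d)}$.
- We give one estimator that attains every case. When the outcome law is smooth enough, it reduces the quantile penalty by smoothing the critic at a bandwidth far larger than the estimation error.

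### 1.1 Paper organization

Section 2 fixes notation, Section 3 defines the estimator, and Section 4 states the results. Appendix A discusses earlier work. Appendices B–D contain a proof outline, the complete proofs, and the standard inequalities used.

## 2 PRELIMINARIES

The types $\Theta_1,\dots,\Theta_N$ are i.i.d. on an arbitrary measurable space, and participants are independent. Given $\Theta_i$, the observations $O_{it}=(Y_{it},X_{it},Z_{it})$, $t\le T$, are i.i.d., with $X_{it}\in[0,1]^d$ and $\mathbb P(Z_{it}=1\mid\Theta_i)=1/2$. Only the $O_{it}$ are observed. Put $R=2Z-1$.

We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. For a random variable $W$, $\|W\|_{L^p}$ is its moment norm and
$$\|W\|_{\rm sg}=\inf\{c>0:\mathbb E\exp(W^2/c^2)\le2\}.$$
For vectors indexed by participants, $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_N$. Constants, including those in $\lesssim$ and $\asymp$, never depend on $N$, $T$, or the resolution $J$.

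**Scores.** For fixed $\tau\in(0,1)$, let
$$\vartheta^m(u)=u,\qquad \vartheta^e(u)=2|\tau-\mathbf 1\{u\le0\}|\,u,\qquad \vartheta^q(u)=\tau-\mathbf 1\{u\le0\}.$$
With $s\in\{m,e,q\}$ fixed, write $\vartheta_f(O)=\vartheta^s\{Y-f(X)\}$.

**Smoothness class.** Let $\{1\}\cup\{\varphi_{lk}:l\ge0,\ k\in I_l\}$ be an orthonormal basis of $L^2([0,1]^d)$ with
$$2^{ld}\le|I_l|\le C_\varphi2^{ld},\qquad \Big\|\sum_{k\in I_l}|\varphi_{lk}|\Big\|_\infty\le C_\varphi2^{ld/2}.\tag{2}$$
Periodized or boundary-corrected wavelets have these properties (Cohen et al., 1993). For $\zeta,B>0$, define
$$\mathcal F=\Big\{\sum_{l,k}f_{lk}\varphi_{lk}:|f_{lk}|\le B2^{-l(\zeta+d/2)}\Big\},\qquad \|f\|_{-a}^2=\sum_{l,k}2^{-2la}f_{lk}^2 .$$
For sufficiently regular wavelets, $\mathcal F$ is a Hölder–Zygmund ball of functions with integral zero.

Let $f_{<j}$ retain the levels $l<j$, and put $J=2^j$ and $B_0=C_\varphi B/(1-2^{-\zeta})$. For $f,g\in\mathcal F$, (2) gives
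$$\|f-f_{<j}\|_\infty\le B_0J^{-\zeta},\qquad \|f-g\|\le J^a\|f-g\|_{-a}+2B_0J^{-\zeta}.\tag{3}$$
In particular, $\|f\|_\infty\le B_0$.

## 3 METHOD

### 3.1 A common minimax formulation

Define the participant-level moment
$$\mu_f(\Theta)=\mathbb E\{R\,\vartheta_f(O)\mid\Theta\}.$$
Restriction (1) says that $\mu_{f_0}=0$. It follows from randomization and exclusion in two standard models.

- If $Y=f_0(X)+\epsilon$ and $Z$ is independent of $\epsilon$ given $\Theta$, then (1) holds for all three scores. The error may contain a personal effect and may be confounded with $X$.
- If $Y=Q(X,U)$, with $Q$ strictly increasing in $U$ and $Z$ independent of $U$ given $\Theta$, then every curve $Q(\cdot,u)$ satisfies the quantile restriction. This is the rank-invariant model reviewed by Chernozhukov & Hansen (2013), with ranks that may depend on the participant.

Because personal effects are unrestricted, (1) need not fix the height of the curve. The condition $\int f_0=0$ in $\mathcal F$ does so. In the first model this is a normalization. In the second it selects the structural quantile curve of average height zero, and other curves are selected by subtracting a constant from $Y$.

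Let $T\ge2$ and $T_0=\lfloor T/2\rfloor$. Split each participant's days and set
$$\widehat\mu_i(f)=\frac1{T_0}\sum_{t\le T_0}R_{it}\vartheta_f(O_{it}),\qquad \widetilde\mu_i(f)=\frac1{T_0}\sum_{T_0<t\le2T_0}R_{it}\widetilde\vartheta_f(O_{it}),$$
where the critic score $\widetilde\vartheta_f$ is specified below. Two candidates are compared through
$$\widehat S(f,g)=\frac1N\sum_{i=1}^N\{\widehat\mu_i(f)+\widehat\mu_i(g)\}\{\widetilde\mu_i(f)-\widetilde\mu_i(g)\}.$$
The second factor is the critic. It estimates how strongly, and with which sign, participant $i$ distinguishes $f$ from $g$. For the finite sieve $\mathcal F_J$ of Section 4.2, the estimator is
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F_J}\ \max_{g\in\mathcal F_J}\widehat S(f,g).\tag{4}$$

### 3.2 IV mean and expectile regression

For these Lipschitz scores, take $\widetilde\vartheta_f=\vartheta_f$. Then $\mathbb E\widehat S(f,g)=\|\mu_f\|_{L^2}^2-\|\mu_g\|_{L^2}^2$ for every $T\ge2$.

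### 3.3 IV quantile regression and smoothing

A difference of quantile scores can have variance of order $\|f-g\|$, compared with $\|f-g\|^2$ for a Lipschitz score. Smoothing reduces this noise in the critic. Let $K$ be bounded and supported on $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k<r$. Set
$$\widetilde\vartheta_f=\int K(u)\,\vartheta_{f+hu}\,du,\qquad 0\le h\le1.$$
The choice $h=0$ gives the original score. The moment $\widehat\mu_i$ is never smoothed, so $\widehat\mu_i(f_0)$ has conditional mean zero at every bandwidth.

## 4 THEORETICAL ANALYSIS

### 4.1 Identification and the model class

**Lemma 4.1 (Two days suffice).** *Let $T\ge2$, and suppose $\vartheta_f(O)$ is square integrable. Then $f$ satisfies (1) almost surely if and only if*
$$\mathbb E\{R_{11}\vartheta_f(O_{11})\,R_{12}\vartheta_f(O_{12})\}=0 .$$

Thus the law of two days determines the whole solution set of (1), although types are unobserved. Rates require a quantitative condition.

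**Assumption 4.1 (The class $\mathcal P^s$).** *Fix $a>d/2$, $L\ge1$, and, for quantiles, $r\ge0$.*

1. Link. *There is $f_0\in\mathcal F$ such that, for all $f\in\mathcal F$,*
$$L^{-1}\|f-f_0\|_{-a}\le\|\mu_f\|_{L^2}\le\|\mu_f\|_{L^4}\le L\|f-f_0\|_{-a}.$$
2. Boundedness. *For $s=m,e$, conditionally on $\Theta$, the density of $X$ is at most $L$ and $\|Y\|_{\rm sg}\le L$. For $s=q$, the density of $(X,Y)$ given $\Theta$ is at most $L$.*
3. Outcome smoothness, imposed only if $s=q$ and $r>0$. *For all $f,g\in\mathcal F$ there is a polynomial $P(t)$ of degree less than $r$, with coefficients depending on $\Theta$, such that*
$$\|\mu_{f+t}-\mu_{g+t}-P(t)\|_{\rm sg}\le L|t|^r\|f-g\|,\qquad |t|\le1 .$$

Clause 1 implies (1). It is the counterpart of the link and curvature conditions of Chen & Reiss (2011) and Chen & Pouzo (2012), imposed here on the whole ball.

For the mean, $\mu_f=-\int\Delta_\Theta(f-f_0)$, where $2\Delta_\Theta$ is the change in the participant's dose density caused by encouragement. Given (1), clause 1 then concerns only the first stage. It holds, for example, if the variables $2^{la}\int\Delta_\Theta\varphi_{lk}$ are independent, centered, and uniformly bounded, with variances bounded below. In this example the pooled first stage is exactly zero. Since $\mathbb E\|\Delta_\Theta\|^2<\infty$, the mean class would be empty if $a\le d/2$.

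Clause 3 holds if the density of $(X,Y)$ given $(\Theta,Z)$ is uniformly Hölder of order $r$ in $y$. For $r=1$ it is a version of the Lipschitz-derivative condition used in nonparametric quantile IV (Horowitz & Lee, 2007; Dunker, 2021). The case $r=0$ requires only a bounded density, as in Anonymous (2027).

### 4.2 Sieve scaling

With the convention $a/0=\infty$, put
$$\rho=\begin{cases}0,&s=m,e,\\ \min\{\zeta,a/r\},&s=q,\end{cases}$$
$$\varepsilon_{N,T}=N^{-\frac{\zeta}{d}}+(NT)^{-\frac{\zeta}{2\zeta+2a+d}}+(NT^2)^{-\frac{\zeta}{2\zeta+4a+d+\rho}}.\tag{5}$$
For $J=2^j$, let $\mathcal F_J$ consist of the $f\in\mathcal F$ whose coefficients vanish for $l\ge j$ and are integer multiples of $B2^{la}J^{-(\zeta+a+d/2)}$ for $l<j$. Take $J$ to be the largest power of two not exceeding $\max\{1,J_*\}$, where
$$J_*=\min\Big\{c_0N^{1/d},\ (NT)^{1/(2\zeta+2a+d)},\ (NT^2)^{1/(2\zeta+4a+d+\rho)}\Big\}.\tag{6}$$
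Then $J^{-\zeta}\asymp\varepsilon_{N,T}$. For quantiles, take
$$h=0\quad\text{if }r\le a/\zeta,\qquad h=c_1J^{-a/r}\quad\text{if }r>a/\zeta.\tag{7}$$
Here $c_0,c_1\in(0,1]$ are sufficiently small constants that depend only on the class and the kernel.

### 4.3 Risk bounds

**Theorem 4.1 (Upper bound).** *For each $s\in\{m,e,q\}$ and all $N\ge1$, $T\ge2$, the estimator (4), tuned by (6)–(7), satisfies*
$$\sup_{\mathcal P^s}\mathbb E\|\widehat f-f_0\|^2\lesssim\varepsilon_{N,T}^2 .$$

**Theorem 4.2 (Lower bound).** *Let $L$ exceed a constant depending only on $(\zeta,a,d,r,\tau,B,C_\varphi)$. For each $s\in\{m,e,q\}$ and all $N\ge1$, $T\ge2$,*
$$\inf_{\bar f}\sup_{\mathcal P^s}\mathbb E\|\bar f-f_0\|^2\gtrsim\varepsilon_{N,T}^2,$$
*where the infimum is over all estimators. For $T=1$, the left side is bounded away from zero uniformly in $N$.*

The first term of (5) remains as $T\to\infty$, because $N$ participants supply only $N$ equations. The second is the classical nonparametric IV rate for $NT$ independent observations (Hall & Horowitz, 2005; Chen & Reiss, 2011). The third is the cost of learning the participants' first stages. Its sample size is the number of within-person pairs, and its degree of ill-posedness is $2a+\rho/2$. It is the only term that depends on the score.

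### 4.4 Consequences

Both corollaries take $L$ as in Theorem 4.2.

**Corollary 4.1 (Optimal panel length).** *With a budget $n=NT$, the best attainable error is of order $n^{-\zeta/(2\zeta+2a+d)}$. This order is attained if and only if*
$$n^{\frac{2a+\rho}{2\zeta+2a+d}}\lesssim T\lesssim n^{\frac{2a+2\zeta}{2\zeta+2a+d}}.$$

Quantile curves therefore need polynomially longer panels than mean or expectile curves. The next result covers designs in which group membership is itself the instrument, such as assignment to a judge or to one of many past experiments.

**Corollary 4.2 (Many weak instruments).** *Theorems 4.1 and 4.2 remain true with $R\equiv1$, that is, for $N$ groups of size $T$ satisfying $\mathbb E\{\vartheta_{f_0}(O)\mid\Theta\}=0$.*

**Remark 4.1 (Pointwise smooth densities).** Suppose $\mathcal P^q$ is restricted to laws whose densities given $(\Theta,Z)$ are uniformly Hölder of order $r>0$ in $y$. The lower bound then holds with $\rho$ replaced by $\min\{\zeta,(a-d/2)/r\}>0$. Hence no finite degree of density smoothness closes the gap between quantiles and means. We do not determine the exact exponent for this smaller class when the two values of $\rho$ differ.

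**Remark 4.2 (Fourth moments).** If clause 1 bounds only $\|\mu_f\|_{L^2}$, Theorem 4.1 holds with $N^{1/d}$ replaced by $N^{1/(2a+d)}$ in (5) and (6). The minimax rate is therefore unchanged whenever $T\le N^{2\zeta/(2a+d)}$.

## 5 CONCLUSION

A repeated binary encouragement can identify an entire curve when participants respond to it in sufficiently varied ways. The accuracy available is given by (5), and it depends on the score precisely when the participants' first stages are the limiting unknown.

The analysis assumes a common curve and conditionally independent days. It uses known tuning exponents and exact minimization over a finite sieve, and makes no claim about computation. The lower bound concerns the model defined by one score. Full independence of the encouragement and the structural error may carry further information.

# APPENDIX

## A RELATED WORK

Using first-stage heterogeneity to extract several effects from one instrument is an established idea. Kling et al. (2007) interact treatment assignment with sites, and Caetano & Escanciano (2021) use observed covariates. Loh (2019) instead exploits full independence of a discrete instrument. Zhao et al. (2026) analyze two-stage least squares with clustered data for local average treatment effects.

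Splitting the sample to remove many-instrument bias goes back to Angrist & Krueger (1995) and Angrist et al. (1999). The limits of consistency in linear models are studied by Chao & Swanson (2005) and Mikusheva & Sun (2022). Bibaut et al. (2024) introduce the product of two within-cell residual averages for nonparametric mean IV, and van der Laan et al. (2025) develop estimation and efficiency theory for linear functionals. We borrow their splitting device. Minimizing the worst value of an antisymmetric comparison is the principle of ρ-estimation (Baraud et al., 2017). Here it allows the two halves of the data to use different scores.

For the mean, the problem resembles functional linear regression on the noisily observed function $\Delta_\Theta$. Zhou et al. (2023) study how densely the curves must be sampled in that model to retain the fully observed rate.

The variance of indicator differences is the source of cube-root asymptotics (Kim & Pollard, 1990), and Horowitz (1992) shows that smoothing can improve such rates. Anonymous (2027) and Feng et al. (2026) smooth the quantile moment itself under independent sampling, which introduces a bias at $f_0$.

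## B PROOF SKETCH

**Upper bound.** At resolution $J$, two curves at distance $J^{-\zeta}$ may differ in squared moment by only $J^{-2\zeta-2a}$. Noise in one half of the days contributes $J^d/(NT)$. The product of the noises in the two halves contributes $\{J^dv/(NT^2)\}^{1/2}$, where $v\approx J^{\rho-2\zeta}$ is the variance of a critic difference. Comparing these quantities gives the last two entries of (6). Smoothing changes the critic by a relative amount $h^rJ^a$, which only needs to be a small constant.

**Lower bound.** We give each participant an independent hidden sign for every basis function. Days with outcomes in one region carry information about this sign. Days with outcomes in another region carry information about its product with the corresponding coefficient of $f_0$. Learning the coefficient requires both, and the two information bounds multiply. For quantiles, the first region can be narrowed to width $J^{-\rho}$ without weakening the link condition.

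## C PROOFS

### C.1 Proof of Lemma 4.1

Given $\Theta_1$, the two factors are independent with common mean $\mu_f(\Theta_1)$. The expectation therefore equals $\|\mu_f\|_{L^2}^2$. □

### C.2 Component bounds

Put $\eta=J^{-(\zeta+a)}$.

**Lemma C.1 (Sieve).** *We have $\log|\mathcal F_J|\lesssim J^d$. For every $f_0\in\mathcal F$, some $f^*\in\mathcal F_J$ satisfies $\|f^*-f_0\|_{-a}\lesssim\eta$.*

*Proof.* A coefficient at level $l<j$ takes at most $3\cdot2^{(j-l)(\zeta+a+d/2)}$ values. Hence $\log|\mathcal F_J|\lesssim\sum_{l<j}2^{ld}(j-l+1)\lesssim J^d$. Obtain $f^*$ by rounding the coefficients of $f_0$ toward zero and discarding the levels $l\ge j$. Then
$$\|f^*-f_0\|_{-a}^2\lesssim\sum_{l<j}2^{ld}J^{-2\zeta-2a-d}+\sum_{l\ge j}2^{-2l(\zeta+a)}\lesssim\eta^2.\qquad\square$$

Fix this $f^*$. Define the smoothing error and the critic's second moment by
$$b_f(\Theta)=\mathbb E\{R(\widetilde\vartheta_f-\widetilde\vartheta_{f^*})\mid\Theta\}-(\mu_f-\mu_{f^*}),\qquad v_f=\operatorname*{ess\,sup}\mathbb E\{(\widetilde\vartheta_f-\widetilde\vartheta_{f^*})^2\mid\Theta\}.$$

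**Lemma C.2 (Oracle decomposition).** *Let $x>0$ and $\gamma^2=(\log|\mathcal F_J|+x)/(NT)$. With probability at least $1-3e^{-x}$, all $f\in\mathcal F_J$ satisfy*
$$\widehat S(f,f^*)\ge\tfrac12\|\mu_f\|_N^2-C\Big\{\|\mu_{f^*}\|_N^2+\|b_f\|_N^2+\gamma^2+\gamma\sqrt{v_f/T}\Big\},$$
*where $C$ does not depend on $h$.*

*Proof.* Condition on the types and fix $f$. Write
$$\widehat\mu(f)+\widehat\mu(f^*)=\mu_f+\mu_{f^*}+\xi,\qquad \Gamma:=\widetilde\mu(f)-\widetilde\mu(f^*)=\mu_f-\mu_{f^*}+b_f+\xi'.$$
The vectors $\xi$ and $\xi'$ are independent. Each has independent coordinates, and each coordinate averages $T_0\ge T/3$ independent centered variables. For $\xi$, these variables are uniformly sub-Gaussian by clause 2. For $\xi'$, they are uniformly bounded, because $|\widetilde\vartheta_f-\widetilde\vartheta_{f^*}|$ is at most $4B_0$ for $s=m,e$ and at most $\int|K|$ for $s=q$. Expanding the product gives
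$$\widehat S(f,f^*)=\|\mu_f\|_N^2-\|\mu_{f^*}\|_N^2+\langle\mu_f+\mu_{f^*},\,b_f+\xi'\rangle_N+\langle\xi,\Gamma\rangle_N.\tag{8}$$

Each of the following fails with probability at most $e^{-x}/|\mathcal F_J|$:
$$\langle\mu_f+\mu_{f^*},\xi'\rangle_N\ge-C\gamma\|\mu_f+\mu_{f^*}\|_N,$$
$$\langle\xi,\Gamma\rangle_N\ge-C\gamma\|\Gamma\|_N,$$
$$\|\xi'\|_N\le\sqrt{v_f/T_0}+C\gamma .$$
The first is Lemma D.1(a). The second is the same inequality applied conditionally on $\xi'$. For the third, $\mathbb E\|\xi'\|_N\le\sqrt{v_f/T_0}$, and $\|\xi'\|_N$ is a convex, $(NT_0)^{-1/2}$-Lipschitz function of $NT_0$ independent bounded variables. Thus Lemma D.1(b) applies.

Substitute these bounds into (8). Use Cauchy–Schwarz for the $b_f$ term and the triangle inequality for $\|\Gamma\|_N$. Young's inequality absorbs the terms linear in $\|\mu_f\|_N$ into $\frac12\|\mu_f\|_N^2$. A union bound over $f$ completes the proof. □

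**Lemma C.3 (Critic variance and smoothing).** *Under (7),*
$$v_f\le C'J^\rho\big(\|f-f^*\|^2+J^{-2\zeta}\big),$$
*where $C'$ may depend on $c_1$. Without smoothing, $b_f=0$. With smoothing,*
$$\|b_f\|_{\rm sg}\le Cc_1^rJ^{-a}\|f-f^*\|,$$
*where $C$ does not depend on $c_1$.*

*Proof.* For $s=m,e$, the score is 2-Lipschitz, so $v_f\le4L\|f-f^*\|^2$. For $s=q$ and $h=0$, we have $\rho=\zeta$ and
$$v_f\le L\|f-f^*\|\le\tfrac L2J^\zeta\big(\|f-f^*\|^2+J^{-2\zeta}\big).$$
For $h>0$, we have $h=c_1J^{-\rho}$ and
$$\widetilde\vartheta_f-\widetilde\vartheta_{f^*}=-\int_{f^*(x)}^{f(x)}h^{-1}K\{(y-v)/h\}\,dv .$$
Minkowski's inequality in $L^2(dy)$ gives $v_f\le Lh^{-1}(\int K^2)\|f-f^*\|^2$.

Finally, let $P$ be the polynomial of clause 3 for $(f,f^*)$. Then $\int K(u)P(hu)\,du=P(0)=\mu_f-\mu_{f^*}$, so
$$b_f=\int K(u)\{\mu_{f+hu}-\mu_{f^*+hu}-P(hu)\}\,du .$$
Its sub-Gaussian norm is at most $L(\int|K|)h^r\|f-f^*\|$. □

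### C.3 Proof of Theorem 4.1

We show that the risk is $O(J^{-2\zeta})$. This is immediate if $J=1$, so assume $J\le J_*$. Write $D_f=\|f-f_0\|_{-a}$.

*The good event.* By Lemma C.1, we may choose $c_0$ so that
$$\log|\mathcal F_J|+J^d\le N/(8L^8).$$
Clause 1 gives $\mathbb E\mu_f^4\le L^8(\mathbb E\mu_f^2)^2$. Lemma D.1(c)–(d) and a union bound show that, with probability at least $1-2e^{-J^d}$,
$$\|\mu_f\|_N^2\ge\frac{D_f^2}{2L^2},\qquad\|b_f\|_N^2\le2\|b_f\|_{\rm sg}^2\qquad\text{for all }f\in\mathcal F_J.\tag{9}$$
Intersect this event with that of Lemma C.2 for $x=J^d$. The resulting event $\Omega$ has probability at least $1-5e^{-J^d}$.

*A uniform lower bound.* By (3) and Lemma C.1, $\|f-f^*\|+J^{-\zeta}\lesssim J^a(D_f+\eta)$. By (6),
$$\gamma\lesssim\eta,\qquad\gamma/\sqrt T\lesssim\eta J^{-a-\rho/2}.$$
Lemma C.3 therefore gives $\gamma\sqrt{v_f/T}\le C'\eta(D_f+\eta)$. On $\Omega$,
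$$\widehat S(f,f^*)\ge\frac{D_f^2}{4L^2}-Cc_1^{2r}(D_f+\eta)^2-C'\eta(D_f+\eta)-C\|\mu_{f^*}\|_N^2 .$$
The term containing $c_1$ appears only with smoothing, in which case $r>0$. Since $C$ does not depend on $c_1$, we may fix $c_1$ so that $2Cc_1^{2r}\le1/(16L^2)$. Young's inequality then gives, for all $f\in\mathcal F_J$,
$$\widehat S(f,f^*)\ge\frac{D_f^2}{8L^2}-\mathcal E,\qquad\mathcal E=C''\big(\eta^2+\|\mu_{f^*}\|_N^2\big).\tag{10}$$

*The minimizer.* Antisymmetry of $\widehat S$, (4), and (10) imply
$$\frac{D_{\widehat f}^2}{8L^2}-\mathcal E\le\widehat S(\widehat f,f^*)\le\max_g\widehat S(\widehat f,g)\le\max_g\widehat S(f^*,g)=\max_g\{-\widehat S(g,f^*)\}\le\mathcal E .$$
Clause 1 and Lemma C.1 give $\mathbb E\mathcal E\lesssim\eta^2$, so $\mathbb E(D_{\widehat f}^2\mathbf 1_\Omega)\lesssim\eta^2$. Use (3) on $\Omega$ and the bound $\|\widehat f-f_0\|\le2B_0$ on its complement:
$$\mathbb E\|\widehat f-f_0\|^2\lesssim J^{2a}\eta^2+J^{-2\zeta}+e^{-J^d}\lesssim J^{-2\zeta}.\qquad\square$$

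### C.4 A least favorable family

Fix any $j\ge0$, and put $J=2^j$. For $0<\lambda\le B$ and $\omega\in[-1,1]^{I_j}$, let
$$f^\omega=\lambda J^{-\zeta-d/2}\sum_{k\in I_j}\omega_k\varphi_{jk}\in\mathcal F .$$

**Outcome profiles.** Put $\mathcal Y=\{y:2B_0<|y|<3B_0\}$. We choose smooth, compactly supported functions $\alpha_l$ and $\beta$, and a smooth, compactly supported density $p$.

*For $s=m,e$*, the score equals $c_su$ for $u>0$, where $c_m=1$ and $c_e=2\tau$.

- Take every $\alpha_l$ equal to one function supported in $(B_0,2B_0)$, with integral $1/c_s$.
- Take $\beta$ supported in $(2B_0,3B_0)$, with $\int\beta=0$ and $\int y\beta(y)\,dy=1/c_s$.
- Take $p$ zero on $[-B_0,B_0]$ and positive on the supports of $\alpha_l$ and $\beta$, with $\int\vartheta^s(y)p(y)\,dy=0$.

*For $s=q$*, fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and put $H=B_0J^{-\rho}$.

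- Take $\alpha_l(y)=\chi(y/B_0)$ for $l\ne j$, and $\alpha_j(y)=\chi(y/H)$.
- Take $\beta$ supported in $\mathcal Y$, with integral $1$ over its right half and $-1$ over its left half.
- Take $p$ equal to a positive constant on $[-3B_0,3B_0]$, with $\int_{-\infty}^0p=\tau$.

In all cases, $\beta$ and $p$ do not depend on $j$, each $\alpha_l$ vanishes on $\mathcal Y$, and $\beta$ vanishes outside $\mathcal Y$. Moreover $\int\beta=0$ and $\int\alpha_j^2\lesssim J^{-\rho}$. For $|v|\le B_0$,
$$\int\vartheta^s(y-v)\beta(y)\,dy=1,\qquad\int\vartheta^s(y-v)\alpha_l(y)\,dy=\text{const}-G_l(v).\tag{11}$$
Here $G_l(v)=v$, except that $G_j(v)=\int_0^v\chi(y/H)\,dy$ when $s=q$.

**The laws.** Let $\Theta=(\Theta_{lk})$ consist of independent uniform signs. Define
$$\nu_{lk}^\omega(x,y)=\kappa2^{-la}\{\varphi_{lk}(x)\alpha_l(y)+f^\omega_{lk}\beta(y)\},\qquad\nu^\omega_\Theta=\sum_{l,k}\Theta_{lk}\nu^\omega_{lk}.$$
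Each $\nu_{lk}^\omega$ integrates to zero. By (2) and $a>d/2$, there is $\kappa>0$, independent of $j$, $\lambda$, and $\omega$, such that
$$\sum_{l,k}|\nu^\omega_{lk}(x,y)|\le p(y)/2 .$$
Given $\Theta$, let $(X,Y,R)$ have density
$$p(y)+R\,\nu^\omega_\Theta(x,y)\tag{12}$$
with respect to Lebesgue measure times the uniform law on $\{-1,1\}$. Then $\mathbb P(Z=1\mid\Theta)=1/2$.

**Lemma C.4 (Membership).** *For sufficiently large $L$, independent of $j$, $\lambda$, and $\omega$, the law (12) belongs to $\mathcal P^s$ with $f_0=f^\omega$.*

*Proof.* Given $\Theta$, the pair $(X,Y)$ has density $p(y)$. This proves clause 2.

For clause 1, (11) and $\int\varphi_{lk}=0$ give $\mu_f=\sum_{l,k}\Theta_{lk}c_{lk}(f)$ for $f\in\mathcal F$, where
$$c_{lk}(f)=\kappa2^{-la}\Big\{f^\omega_{lk}-\int\varphi_{lk}\,G_l(f)\Big\}.$$
For $s=m,e$, this yields $\|\mu_f\|_{L^2}=\kappa\|f-f^\omega\|_{-a}$.

For $s=q$, we have $|v-G_j(v)|\le(|v|-H)_+$. Since $\rho\le\zeta$, (3) gives $\|f-f_{<j}\|_\infty\le H$, and hence $|f-G_j(f)|\le|f_{<j}|$. The function $f^\omega$ has no coefficients below level $j$. By Bessel's inequality, replacing $G_j$ by the identity changes $(c_{lk})$ in $\ell^2$ by at most
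$$\kappa J^{-a}\|f_{<j}\|\le\kappa2^{-a}\|f-f^\omega\|_{-a}.$$
Therefore
$$(1-2^{-a})\kappa\|f-f^\omega\|_{-a}\le\|\mu_f\|_{L^2}\le2\kappa\|f-f^\omega\|_{-a}.$$
For a series of independent signs, $\mathbb E\mu_f^4\le3(\mathbb E\mu_f^2)^2$. This proves clause 1.

For clause 3, the coefficient of $\Theta_{lk}$ in $\mu_{f+t}-\mu_{g+t}$ is
$$-\kappa2^{-la}\int\!\!\int_{g(x)}^{f(x)}\{\varphi_{lk}(x)\alpha_l(v+t)+f^\omega_{lk}\beta(v+t)\}\,dv\,dx .$$
Expand the profiles in $t$ to degree $\lceil r\rceil-1$. Uniformly in $v$, the remainder is $O(|t|^rH^{-r})$ for $\alpha_j$, and $O(|t|^r)$ for $\beta$ and the common profile of the other levels. By Bessel's inequality, the remainder coefficients have $\ell^2$ norm at most
$$C(1+J^{-a}H^{-r})|t|^r\|f-g\|.$$
The factor in parentheses is bounded because $r\rho\le a$. Lemma D.1(a) converts this $\ell^2$ bound into the required sub-Gaussian bound. □

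Let $P_\omega$ be the law of one participant's $T$ observations, with $\Theta$ integrated out. For densities $p_1,p_2$, write
$$d_H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2,\qquad d_\Delta=\int\frac{(p_1-p_2)^2}{p_1+p_2}.$$
Then $d_H^2\le d_\Delta\le\min\{2,2d_H^2\}$. The quantity $d_H^2$ is jointly convex and subadditive over products, and total variation distance is at most $d_H$.

**Lemma C.5 (Product bound).** *If $\omega,\omega'\in\{-1,1\}^{I_j}$ differ in one coordinate, then*
$$d_H^2(P_\omega,P_{\omega'})\le C\lambda^2\,TJ^{-(2\zeta+2a+d)}\min\{1,\ TJ^{-(2a+\rho)}\}.$$

*Proof.* Let $k$ be that coordinate. By convexity, it suffices to prove the bound conditionally on all type coordinates except $\theta=\Theta_{jk}$.

Let $p_-$ be the density (12) with the $(j,k)$ term removed. It does not depend on $\omega_k$, and $p_-\ge p/2$. Given $\theta$, the one-day density relative to $p_-$ is $1+\theta u+\theta\omega_kw$, where
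$$u=\frac{R\kappa J^{-a}\varphi_{jk}(x)\alpha_j(y)}{p_-},\qquad w=\frac{R\kappa\lambda J^{-\zeta-a-d/2}\beta(y)}{p_-}.$$
All expectations below are under independent draws from $p_-$. Both functions are bounded by one and have mean zero, and
$$\mathbb Eu^2\lesssim J^{-(2a+\rho)},\qquad\mathbb Ew^2\lesssim\lambda^2J^{-(2\zeta+2a+d)}.\tag{13}$$

Since $uw=0$, the one-day density factors as $(1+\theta u)(1+\theta\omega_kw)$. Put
$$U_\pm=\prod_{t\le T}\{1\pm u(O_t)\},\qquad W_\pm=\prod_{t\le T}\{1\pm w(O_t)\}.$$
Averaging over $\theta$, the $T$-day densities for $\omega_k=1$ and $\omega_k=-1$ are
$$\Lambda_+=\tfrac12(U_+W_++U_-W_-),\qquad\Lambda_-=\tfrac12(U_+W_-+U_-W_+).$$
Both their sum and their difference factor, so
$$d_\Delta(\Lambda_+,\Lambda_-)=\frac12\,\mathbb E\left[\frac{(U_+-U_-)^2}{U_++U_-}\cdot\frac{(W_+-W_-)^2}{W_++W_-}\right].\tag{14}$$

Condition on the set of days with $Y_t\in\mathcal Y$. The second factor in (14) depends only on those days and the first only on the others, so the factors are conditionally independent. Also
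$$\mathbb E(u\mid Y\notin\mathcal Y)=\mathbb E(w\mid Y\in\mathcal Y)=0.$$
Thus $U_\pm$ and $W_\pm$ are conditionally product densities with at most $T$ factors. By subadditivity of $d_H^2$ and its comparison with $d_\Delta$, the conditional means of the two factors are at most
$$\min\{2,\ 4T\,\mathbb E(u^2\mid Y\notin\mathcal Y)\}\qquad\text{and}\qquad4T\,\mathbb E(w^2\mid Y\in\mathcal Y).$$
Both conditioning events have probability bounded away from zero, because $p_-\ge p/2$. Now (13) and (14) prove the claim. □

### C.5 Proof of Theorem 4.2

*The second and third terms.* Let $J$ be the smallest power of two with
$$J\ge\min\big\{(NT)^{1/(2\zeta+2a+d)},\ (NT^2)^{1/(2\zeta+4a+d+\rho)}\big\}.$$
Lemma C.5 gives $Nd_H^2(P_\omega,P_{\omega'})\le C\lambda^2$ for neighboring vertices. Fix $\lambda$ so small that this is at most $1/4$. The laws of the full samples are then within $1/2$ in total variation.

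We apply Assouad's argument (Tsybakov, 2009). Draw $\omega$ uniformly from the vertices. For each $k$, the sign of $\int\bar f\varphi_{jk}$ differs from $\omega_k$ with probability at least $1/4$. Each such error contributes at least $\lambda^2J^{-2\zeta-d}$ to the squared loss. Since $|I_j|\ge J^d$, the minimax risk is at least $\lambda^2J^{-2\zeta}/4$. This gives the last two terms of (5).

*The first term.* Now let $J$ be the smallest power of two with $J^d\ge2N$, and put $M=|I_j|$. Independently of the types, draw $\omega$ from the density
$$\varpi(\omega)=\prod_k\cos^2(\pi\omega_k/2)\quad\text{on }[-1,1]^M.$$
Its Fisher information matrix is $\pi^2$ times the identity. Let $\bar\omega_k$ be $\lambda^{-1}J^{\zeta+d/2}\int\bar f\varphi_{jk}$, clipped to $[-1,1]$.

Condition on all types. By (12), the likelihood depends on $\omega$ only through the $N$ linear forms $\sum_k\Theta_{i,jk}\omega_k$. Their common kernel has dimension at least $M-N\ge J^d/2$. The likelihood is constant along any unit vector $v$ in this kernel, and $\varpi$ vanishes on the boundary of the cube. Integration by parts, as in the van Trees inequality (Gill & Levit, 1995), gives
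$$\mathbb E\big\{v^\top(\bar\omega-\omega)\ v^\top\nabla\log\varpi(\omega)\big\}=1 .$$
By Cauchy–Schwarz, $\mathbb E\{v^\top(\bar\omega-\omega)\}^2\ge\pi^{-2}$. Sum over an orthonormal basis of the kernel and average over the types:
$$\mathbb E\|\bar f-f^\omega\|^2\ge\lambda^2J^{-2\zeta-d}\,\frac{J^d}{2\pi^2}\gtrsim N^{-2\zeta/d}.$$
The largest term of (5) is at least $\varepsilon_{N,T}/3$, which proves the bound for $T\ge2$.

*One day.* Averaging (12) over $\Theta$ gives $p(y)$ for every $\omega$. With $j=0$ and $T=1$, two fixed distinct curves therefore generate the same law of the data. □

### C.6 Proofs of the consequences

*Corollary 4.1.* Put $J_n=n^{1/(2\zeta+2a+d)}$, so that the middle term of (5) is $J_n^{-\zeta}$. The first term is $O(J_n^{-\zeta})$ exactly when $n/T\gtrsim J_n^d$. The third is $O(J_n^{-\zeta})$ exactly when $nT\gtrsim J_n^{2\zeta+4a+d+\rho}$. Together these say $J_n^{2a+\rho}\lesssim T\lesssim J_n^{2a+2\zeta}$. □

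*Corollary 4.2.* The upper bound uses no property of $R$ other than $|R|\le1$.

For the lower bound, give $(X,Y)$ the conditional density $p+\nu_\Theta^\omega$. It lies between $p/2$ and $3p/2$, so clause 2 holds. The moment $\mu_f$ gains the term $\iint\vartheta^s\{y-f(x)\}p(y)\,dy\,dx$. By the choice of $p$, this term is a multiple of $\int f$ when $\|f\|_\infty\le B_0$, so it vanishes on $\mathcal F$. Its contribution to clause 3 is bounded by the same Taylor expansion, since $p$ is smooth.

In Lemma C.5, $u$ and $w$ remain centered because $\int\varphi_{jk}=\int\beta=0$. The remaining steps are unchanged. □

*Remark 4.1.* Use the same family with $H=B_0J^{-\rho'}$, where $\rho'=\min\{\zeta,(a-d/2)/r\}$. Lemma C.4 needs only $\rho'\le\zeta$ and $r\rho'\le a$. By (2), the Hölder norm of (12) in $y$ is at most a constant times $1+J^{-(a-d/2)}H^{-r}$, which is bounded. Lemma C.5 and Section C.5 then hold with $\rho'$. □

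*Remark 4.2.* Fourth moments were used only for the first inequality in (9). If $D_f\le\eta$, that inequality is not needed for (10). If $D_f>\eta$, clause 2 and (3) give
$$|\mu_f|\le2L\|f-f_0\|\lesssim J^aD_f,$$
so $\mathbb E\mu_f^4\lesssim J^{2a}(\mathbb E\mu_f^2)^2$. Lemma D.1(c) then has failure probability at most $\exp(-cNJ^{-2a})$. The union bound succeeds when $J\le c_0N^{1/(2a+d)}$ with $c_0$ small. □

## D AUXILIARY RESULTS

**Lemma D.1.** *Let $W_1,\dots,W_n$ be independent, let $x>0$, and let $C$ denote a universal constant.*

*(a) If the $W_i$ are centered and $\|W_i\|_{\rm sg}\le M$, then for every $c\in\mathbb R^n$,*
$$\Big\|\sum_ic_iW_i\Big\|_{\rm sg}\le CM|c|_2,\qquad\mathbb P\Big(\sum_ic_iW_i>CM|c|_2\sqrt x\Big)\le e^{-x}.$$
*The same bounds hold for infinite series with $c\in\ell^2$.*

*(b) If $|W_i|\le M$ and $F$ is convex and 1-Lipschitz in the Euclidean norm, then*
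$$\mathbb P\{F(W)>\mathbb EF(W)+CM\sqrt x\}\le e^{-x}.$$

*(c) If the $W_i$ are identically distributed and nonnegative, with $0<\mathbb EW_1^2<\infty$, then*
$$\mathbb P\Big(\frac1n\sum_iW_i<\frac12\mathbb EW_1\Big)\le\exp\Big\{-\frac{n(\mathbb EW_1)^2}{8\,\mathbb EW_1^2}\Big\}.$$

*(d) If $\|W_i\|_{\rm sg}\le M$, then $\mathbb P(n^{-1}\sum_iW_i^2>2M^2)\le e^{-n}$.*

Part (a) is in Vershynin (2018, Sections 2.5–2.6), and it extends to series by Fatou's lemma. Part (b) is Theorem 6.10 of Boucheron et al. (2013), after rescaling. Part (c) follows from Chernoff's method and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Part (d) follows from Markov's inequality and $\mathbb E\exp(\sum_iW_i^2/M^2)\le2^n$.
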